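# The Exact Gain Threshold for Locally Projected Integral Control of Multiagent Systems on Switching Undirected Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how far the disturbance-rejecting consensus controller of Yucelen and Egerstedt extends from fixed to switching graphs. For a common learning rate $k$ and a degree bound $\Delta\ge3$, the controller achieves consensus under constant disturbances on all switching connected undirected graphs, of every size, if and only if its predictor gain is at least an explicit threshold of order $\Delta+\sqrt k$. Below the threshold, some periodic network makes the disagreement grow exponentially. A dwell time chosen independently of the network size lowers the threshold by at most a fraction $O(\Delta^{-1/3})$. We also treat the two modified versions of the controller when degrees and switching rates are unrestricted. The first can diverge for every tuning. The second avoids divergence only if it leaves at least one ninth of the spread of every constant disturbance uncancelled.

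## I. Introduction

The standard consensus algorithm tolerates arbitrary switching among connected graphs [2], [3], but persistent disturbances keep it from reaching agreement. Integral action is the usual remedy (see [4] and references therein). Yucelen and Egerstedt [1] drive the integrator with a *local projection* of a prediction error: each agent subtracts from its own error the average over itself and its neighbors. On a fixed connected undirected graph, their controller rejects constant disturbances for all positive gains. They assume a static network, and we ask how far this assumption can be relaxed.

Specifically, let all agents use the learning rate $k$ and the predictor gain $m$. For graphs of maximum degree at most $\Delta\ge3$, we prove that consensus holds for every network size and every switching signal exactly when

$$
m\ \ge\ m^*(k,\Delta)\triangleq\min_{\theta\ge\Delta+1}\ \max_{d\in\{1,\dots,\Delta\}}\Bigl[\frac k\theta+d\Bigl(\frac{\theta}{d+1}-1\Bigr)\Bigr].\tag{1}
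$$

The counterexamples below this threshold are unweighted, undirected, and connected at every instant. For large $\Delta$, neither slow learning nor slow switching brings the required gain below $(1-o(1))\Delta$. We also prove limits for both modifications of the controller proposed in [1].

Other instability mechanisms are known. High-order consensus can fail on large fixed graphs [6], and periodic coupling can excite resonances in second-order consensus [7]. The mechanism here is different, since the controller is stable on every fixed graph and fails at arbitrarily small learning rates. The closest earlier work concerns equal-neighbor averaging and random walks, where fluctuating degrees cause exponentially *slow* convergence. See Avin, Koucký, and Lotker [9], and Olshevsky and Tsitsiklis [8], who credit their example to Cao, Spielman, and Morse. We borrow their idea of compounding the bias caused by unequal degrees, and use it to obtain *divergence* and an exact threshold. The conclusion resembles the necessity of the small-gain condition for time-varying perturbations [10], although we have only symmetric unit-weight links to work with. Our limits concern the architecture of [1]. Other designs reject disturbances on switching graphs, for example with local observers and a leader [5].

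Section II collects preliminaries, and Section III states the controller. Section IV proves the threshold and treats slow switching. Section V covers the two modifications. Section VI evaluates the tunings used in [1], and Section VII concludes.

Throughout, $\mathbf 1$ is the vector of ones, $\mathrm I$ is the identity, and $\rho(\cdot)$ is the spectral radius. The *spread* of a vector is $\operatorname{osc}v\triangleq\max_iv_i-\min_iv_i$.

## II. Preliminaries

### A. Graphs and Switching Networks

An undirected graph has degrees $d_i$, degree matrix $\mathcal D$, Laplacian $\mathcal L$, and local projection
$$\mathcal Q\triangleq(\mathrm I+\mathcal D)^{-1}\mathcal L .$$
A *network* is a piecewise constant signal $\mathcal G(t)$ of connected simple undirected graphs on $n\ge2$ nodes, with finitely many switches on bounded intervals. It has *dwell time* $\tau$ if consecutive switches are at least $\tau$ apart. A *$\tau$-schedule* is a finite list of graphs, each held for a time at least $\tau\ge0$.

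Our constructions pass through auxiliary graphs. A *template* is an undirected graph without multiple edges in which a node may carry one loop and every component contains a cycle. A loop counts as a cycle, adds 2 to the degree, and adds nothing to $\mathcal L$. A node whose only edge is a loop is *idle*. Lemma 4.2 converts templates into connected simple graphs.

### B. Consensus Dynamics

**Lemma 2.1** ([3, Theorem 1]). *Let $A(t)$ be bounded and piecewise continuous, with nonnegative off-diagonal entries and zero row sums. Suppose there are $\delta,T>0$ and a node from which, for every $t$, all nodes can be reached along arcs $j\to i$ with $\int_t^{t+T}A_{ij}>\delta$. Then the consensus states of $\dot\xi=A(t)\xi$ form a uniformly exponentially stable set, and all components of a solution converge to a common value.*

The hypothesis holds if $A(t)$ takes finitely many values, and in each of them all nodes can be reached from the same node along positive entries.

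### C. Matrix Semigroups

The next fact is a form of the invariance of the joint spectral radius under convex hulls [11].

**Lemma 2.2.** *Let $\mathcal P$ be a set of real $N\times N$ matrices closed under products. Then its closed convex hull $\mathcal C$ is closed under products. If some element of $\mathcal C$ has spectral radius greater than one, then so does some element of $\mathcal P$.*

**Proof.** The first claim follows from bilinearity and continuity. Suppose $\rho\le1$ on $\mathcal P$. Then $|\operatorname{tr}|\le N$ on $\mathcal P$, and hence on $\mathcal C$. For $B\in\mathcal C$ with eigenvalues $\lambda_i$, the function $\sum_{j\ge0}\operatorname{tr}(B^j)s^j=\sum_i(1-\lambda_is)^{-1}$ therefore has no pole in $|s|<1$. Thus $\rho(B)\le1$. $\square$

## III. Problem Formulation

### A. The Controller

Consider agents $\dot x=u+w$, where $w\in\mathbb R^n$ is an unknown constant disturbance. With a common learning rate, the controllers of [1] are

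$$
\begin{aligned}
u&=-\mathcal Lx-\hat w,\\
\dot{\hat x}&=-\mathcal L\hat x+m(x-\hat x),\\
\dot{\hat w}&=k\bigl[(\mathcal Q+q\mathrm I)(x-\hat x)-\kappa\hat w\bigr],
\end{aligned}\tag{2}
$$

where $k,m>0$ and $q,\kappa\ge0$. The *basic* controller has $q=\kappa=0$. The choice $q>0=\kappa$ is proposed in [1, Section V] for convergence to a constant point. The choice $\kappa>0=q$, which adds leakage, is proposed in [1, Section VI] for time-varying disturbances. We evaluate $\mathcal L$ and $\mathcal Q$ on the current graph $\mathcal G(t)$.

### B. Discussion

The normalization in $\mathcal Q$ has two effects under switching. First, an agent with many neighbors can have its prediction error displaced while its estimate $\hat w_i$ barely changes. If the displacement is undone while the agent has few neighbors, the estimate moves back by more than it had advanced. It can then leave the range of values initially present in the network.

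Second, two linked agents of unequal degrees settle on a biased average. Repeating this along a list lets a few agents impose their value on arbitrarily many others, with very little loss. The first effect creates a small overshoot and the second spreads it, so the overshoot can be compounded.

## IV. Stability Analysis

Let $y\triangleq x-\hat x$, $z\triangleq(w-\hat w)/m$, and $e\triangleq(y,z)$. Then $\dot x=-\mathcal Lx+mz$ and

$$
\dot e=Fe+\begin{bmatrix}0\\ k\kappa w/m\end{bmatrix},\qquad
F\triangleq\begin{bmatrix}-\mathcal L-m\mathrm I&m\mathrm I\\ -\frac km(\mathcal Q+q\mathrm I)&-k\kappa\mathrm I\end{bmatrix}.\tag{3}
$$

Transition matrices refer to $\dot e=Fe$. A network is *divergent* if it is periodic and its transition matrix over one period has spectral radius greater than one. An idle agent has the system matrix

$$B_0\triangleq\begin{bmatrix}-m&m\\-kq/m&-k\kappa\end{bmatrix}.$$

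For the basic controller, (3) reads

$$
\dot y_i=\sum_{j\sim i}(y_j-y_i)+m(z_i-y_i),\qquad
\dot z_i=g_{d_i}\sum_{j\sim i}(y_j-y_i),\qquad g_d\triangleq\frac{k}{m(d+1)}.\tag{4}
$$

### A. Supporting Lemmas

The first two lemmas hold for all $q,\kappa\ge0$. The first shows that divergence is visible in the agents' disagreement.

**Lemma 4.1.** *On a divergent network, for every $w$ and every $e(0)$ outside a proper affine subspace,*
$$\limsup_{t\to\infty}t^{-1}\log\operatorname{osc}x(t)>0.$$

**Proof.** The period map is $e\mapsto\Phi e+c$. Let $\ell$ be a left eigenvector of $\Phi$ whose eigenvalue satisfies $|\lambda|>1$. Each period multiplies $\ell e-\ell c/(1-\lambda)$ by $\lambda$. Hence $e$ grows exponentially unless this quantity vanishes initially.

Suppose that $\operatorname{osc}x=O(\mathrm e^{\epsilon t})$ for every $\epsilon>0$. The flow of $-\mathcal L(t)$ does not increase spreads, so (2) gives $\operatorname{osc}\hat x=O(\mathrm e^{\epsilon t})$. Thus $\mathcal Ly$ and $\mathcal Qy$ are $O(\mathrm e^{\epsilon t})$. Each pair $(y_i,z_i)$ then solves a system with matrix $B_0$ and input $O(\mathrm e^{\epsilon t})$. Since $\operatorname{tr}B_0<0\le\det B_0$, we obtain $e=O(\mathrm e^{\epsilon t})$ for every $\epsilon>0$, a contradiction. $\square$

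Fix $\Delta\ge3$ and $\tau\ge0$. Consider all products $\Pi\Phi$, where $\Pi$ permutes the $n$ agents and $\Phi$ is the transition matrix of a possibly empty $\tau$-schedule of templates with degrees at most $\Delta$. They form a semigroup, because $\Pi^{-1}\Phi\Pi$ is the transition matrix of a relabelled schedule. Let $\mathcal C_n$ be its closed convex hull.

**Lemma 4.2.** *If some element of $\mathcal C_n$ has spectral radius greater than one, then there is a divergent network with degrees at most $\Delta$ and dwell time $\tau$.*

**Proof.** By Lemma 2.2, some $\Pi\Phi$ has spectral radius greater than one. Raise it to a power $j\ge1$ with $\Pi^j=\mathrm I$. This gives a $\tau$-schedule of templates whose transition matrix, again denoted by $\Phi$, has $\rho(\Phi)>1$.

We replace each template by a graph on $\{1,\dots,n\}\times\mathbb Z_N$, $N\ge3$, and call the second coordinate the layer. Mark every loop and, in each component without a loop, one edge on a cycle. Orient the marked edges. For every $a\in\mathbb Z_N$, an unmarked edge $ij$ gives the edge $(i,a)(j,a)$, and a marked edge $i\to j$ gives $(i,a)(j,a+1)$. The resulting graph is simple and has the degrees of the template. States that are the same on all layers evolve as on the template.

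Next, choose one marked edge $i_c\to j_c$ in each component $c=1,\dots,C$ of the template. Replace the edges $(i_c,0)(j_c,1)$ by $(i_c,0)(j_{c+1},1)$, with $c$ taken modulo $C$. This preserves simplicity and all degrees. It also makes the graph connected. Indeed, each layer of a component is connected by unmarked edges, the remaining $N-1$ copies of the chosen edge link its layers, and the new edges link the components.

Let $\Phi_N$ be the transition matrix of the resulting schedule, and let $J$ copy a state to all layers. The system matrices have induced 1-norms bounded independently of $N$, and the rewiring changes a bounded number of entries. Variation of constants therefore gives
$$\|\Phi_NJe-J\Phi e\|_1\le C'\|e\|_1,$$
with $C'$ independent of $N$. Let $\bar\Phi_N$ be the average of the conjugates of $\Phi_N$ under the $N$ cyclic shifts of the layers. The shifts fix the range of $J$ and average to $JJ^{\mathrm T}/N$, so

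$$\bar\Phi_NJ=J\bigl(N^{-1}J^{\mathrm T}\Phi_NJ\bigr)=J\bigl(\Phi+O(1/N)\bigr).$$

Hence $\rho(\bar\Phi_N)>1$ for large $N$. Now apply Lemma 2.2 to the transition matrices of $\tau$-schedules of connected simple graphs on $nN$ nodes with degrees at most $\Delta$. One of them has spectral radius greater than one, and we repeat its schedule periodically. $\square$

In the rest of this section, $q=\kappa=0$. An agent is *at rest at level $a$* if $y_i=z_i=a$. By (4), an idle agent keeps its value of $z_i$ and tends to rest at that level. A schedule *overshoots* if, from some state in which every agent is at rest at level 0 or 1, it ends with some $z_i<0$.

**Lemma 4.3.** *Let $\Delta\ge3$. If a $\tau$-schedule of templates with degrees at most $\Delta$ overshoots, then there is a divergent network with degrees at most $\Delta$ and dwell time $\tau$.*

**Proof.** Call a matrix $W$ *available* if the map $(y,z)\mapsto(Wz,Wz)$ lies in $\mathcal C_n$. Keeping all agents idle for a time tending to infinity shows that $\mathrm I$ is available. Available matrices are closed under products and limits, and they include the permutations. Any admissible schedule on a subset of the agents, with the others idle, gives an available matrix once it is preceded and followed by $(y,z)\mapsto(z,z)$.

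First, we construct a biased average. Link an agent $i$ without a loop to an agent $j$ with a loop, so that their degrees are 1 and 3. By (4), $z_i+2z_j$ is conserved. The difference of their states evolves under the Hurwitz matrix
$$\begin{bmatrix}-m-2&m\\-g_1-g_3&0\end{bmatrix}.$$
Hence the operation that replaces both levels $v_i,v_j$ by $(v_i+2v_j)/3$ is available.

On a list of $N$ agents, apply this operation successively with $(i,j)=(a+1,a)$, $a=1,\dots,N-1$. The product is an irreducible stochastic matrix with positive diagonal, and it conserves $\sum_a2^{-a}v_a$. Its powers therefore converge to the available operation that gives every listed agent the level

$$\frac{1}{1-2^{-N}}\sum_{a=1}^N2^{-a}v_a.\tag{5}$$

The agents after the first $h$ have total weight at most $2^{-h}$ in (5), whatever $N$ is.

Next, let the overshooting schedule involve $b$ agents, and let $W$ be its matrix. Since $W\mathbf 1=\mathbf 1$, replacing the initial levels $0,1$ by $1,-1$ gives $v\in\{-1,1\}^b$ such that some entry of $Wv$ equals $1+\epsilon$, $\epsilon>0$.

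Take $n=2hb$ agents. Give the first half $h$ copies of $v$, and the second half $h$ copies of $-v$. Apply $W$ to each block. Then apply (5) to each half, using corresponding lists in which the $h$ overshooting agents come first. The halves end at levels $\lambda$ and $-\lambda$, where

$$\lambda\ge(1-2^{-h})(1+\epsilon)-2^{-h}\|Wv\|_\infty>1$$

for large $h$. Exactly half of the initial levels were $1$, and the others were $-1$. After a permutation, the final state is thus $\lambda$ times the initial state. Lemma 4.2 completes the proof. $\square$

### B. Main Result

**Theorem 4.1.** *Consider the basic controller with $k,m>0$, and let $\Delta\ge3$.*

*(i) If $m\ge m^*(k,\Delta)$, then on every network with degrees at most $\Delta$, for every constant $w$ and all initial conditions, $e(t)$ converges and $\operatorname{osc}x(t)\to0$ exponentially.*

*(ii) If $m<m^*(k,\Delta)$, then there is a divergent network with degrees at most $\Delta$.*

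**Proof.** Define
$$f_d(r)\triangleq mr(1-r)+d(r-g_d).$$
The substitution $r=k/(m\theta)$ maps $\theta\in[\Delta+1,\infty)$ onto $r\in(0,g_\Delta]$ and gives

$$\frac{f_d(r)}r=m-\frac k\theta-d\Bigl(\frac\theta{d+1}-1\Bigr).\tag{6}$$

The minimum in (1) is attained. Hence $m\ge m^*$ if and only if some $\beta\in(0,g_\Delta]$ satisfies $f_d(\beta)\ge0$ for all $d=1,\dots,\Delta$.

*(i)* Take such a $\beta$. Since $f_1(\beta)\ge0$ and $g_1>\beta$, we have $\beta<1$. With $p\triangleq(z-\beta y)/(1-\beta)$, the system (4) becomes

$$
\begin{aligned}
\dot y_i&=\sum_{j\sim i}(y_j-y_i)+m(1-\beta)(p_i-y_i),\\
(1-\beta)\dot p_i&=(g_{d_i}-\beta)\sum_{j\sim i}(y_j-p_i)+f_{d_i}(\beta)(y_i-p_i).
\end{aligned}\tag{7}
$$

This is a consensus system in $2n$ variables with nonnegative weights. The weights on the right side of the second equation sum to $m\beta(1-\beta)>0$. Therefore, for each connected graph, every variable can be reached from $y_1$. By Lemma 2.1, $y$ and $p$, and hence $z$, converge exponentially to a common vector $c\mathbf 1$. The vector $x-mct\mathbf 1$ then obeys the Laplacian dynamics with the exponentially decaying input $m(z-c\mathbf 1)$. Lemma 2.1 and variation of constants give the claim.

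*(ii)* Now $\min_df_d<0$ on $(0,g_\Delta]$, and also at $0$. By continuity, the same holds on $[-\eta,g_\Delta+\eta]$ for some $\eta>0$. By compactness, this interval splits into finitely many closed subintervals, on each of which a single $f_d$ is negative.

Consider first a test agent whose $d$ neighbors are held at $y_j=a\in\{0,1\}$:

$$\dot y=d(a-y)+m(z-y),\qquad\dot z=dg_d(a-y).\tag{8}$$

Start at rest at level 0 and use $(d,a)=(\Delta,1)$ for a short time. This gives $y>0$ and $r\triangleq z/y\in(0,g_\Delta+\eta)$. From then on use $a=0$, so that

$$\dot r=f_d(r),\qquad\dot y=(mr-m-d)y.$$

Choosing the appropriate $d$ on each subinterval drives $r$ to $-\eta$ in finite time, while $y$ stays positive. Thus finitely many choices of $(d,a)$ produce $z<0$.

It remains to realize (8) with undirected links. Cut the time interval into $O(1/\delta)$ steps of length at most $\delta$, on each of which $(d,a)$ is constant. In each step, link the test agent, which has no loop, to $d$ previously unused looped agents at rest at level $a$. Keep all other agents idle. These graphs are templates, and the neighbors have degree $3\le\Delta$.

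If a step starts with the test agent in state $\xi$, its neighbors move by $O(\delta)(1+\|\xi\|)$ during that step. The one-step deviation from (8) is therefore $O(\delta^2)(1+\|\xi\|)$. By the discrete Gronwall inequality, the total deviation is $O(\delta)$. The schedule overshoots for small $\delta$, and Lemma 4.3 applies with $\tau=0$. $\square$

**Remark 4.1.** The proof of (i) also applies to strongly connected directed graphs with in-degrees at most $\Delta$. By (ii), requiring symmetric links does not enlarge the set of safe gains at all.

**Remark 4.2.** The degree normalization is what makes the required gain grow with $\Delta$. If $\mathcal Q$ is replaced by $\mathcal L$, then $g_d=k/m$ for all $d$. When $k<m$, the choice $\beta=k/m$ in (7) gives consensus on every network, with no degree bound.

### C. Slow Switching

The preceding construction switches quickly. We now show that nearly the same gain is needed however slowly the graph switches. Let $\mu_d\triangleq d-2\sqrt{d-1}$, the bottom of the Laplacian spectrum of the infinite $d$-regular tree [12], and define

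$$m^\circ(k,\Delta)\triangleq\max_{d\in\{3,\dots,\Delta\}}\ \min_{\theta\ge\Delta+1}\Bigl[\frac k\theta+\mu_d\Bigl(\frac\theta{d+1}-1\Bigr)\Bigr].\tag{9}$$

**Theorem 4.2.** *Consider the basic controller with $\Delta\ge3$ and $m<m^\circ(k,\Delta)$. For every $\tau>0$, there is a divergent network with degrees at most $\Delta$ and dwell time $\tau$.*

**Proof.** Let $d$ attain the maximum in (9). The computation (6) shows that
$$f^\circ(r)\triangleq mr(1-r)+\mu_d(r-g_d)$$
is negative on $[0,g_\Delta]$, and hence on $[0,\bar r]$ for some $\bar r>g_\Delta$. By Lemma 4.3, it suffices to construct a $\tau$-schedule that overshoots. We use at most two templates.

Let $\Lambda$ bound $\|F\|_\infty$ for all graphs with degrees at most $\Delta$. Since $F$ couples only neighbors, an agent $i$ at distance $\ell$ from the support of $e(0)$ satisfies

$$|y_i(t)|,\ |z_i(t)|\le\|e(0)\|_\infty\sum_{j\ge\ell}\frac{(\Lambda t)^j}{j!}.\tag{10}$$

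*First template.* Join a looped agent at level 1 to an agent $o$ by a path with $\ell$ edges, and attach $\Delta-1$ leaves to $o$. All agents start at rest, and all except the first are at level 0. Let $v$ be the vector of levels. Fix $s>\Lambda$ so large that
$$r_s\triangleq\frac{g_\Delta(s+m)}{s+mg_\Delta}<\bar r.$$
Let $Y,Z$ be the Laplace transforms of $y,z$ at $s$, and put $G\triangleq\operatorname{diag}(g_{d_i})$. By (4),

$$sY-v=-\mathcal LY+m(Z-Y),\qquad sZ-v=-G\mathcal LY.$$

At the agent $o$, these equations give $Z_o=r_sY_o$. Eliminating $Z$ gives
$$(sE+\mathcal L)Y=Ev,\qquad E\triangleq(s+m)(s\mathrm I+mG)^{-1}.$$
The matrix $sE+\mathcal L$ is a strictly diagonally dominant M-matrix, so $Y\ge0$. Reading its rows along the path yields $Y_o\ge c^{\ell+1}$, with $c>0$ independent of $\ell$. Consequently,

$$\int_0^\infty\mathrm e^{-st}\bigl(\bar ry_o(t)-z_o(t)\bigr)\,\mathrm dt\ge(\bar r-r_s)c^{\ell+1}.$$

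By (10), the contribution of $[0,\tau]$ decays faster than any exponential in $\ell$. For large $\ell$, there is therefore a time $t_1\ge\tau$ with $z_o(t_1)<\bar ry_o(t_1)$. Hold the template until $t_1$. If $z_o(t_1)<0$, we are done. Otherwise, $y_o(t_1)>0$ and $z_o(t_1)/y_o(t_1)\in[0,\bar r)$.

*Second template.* Restart the clock and make the previous agents, except $o$, idle. Place $o$ in a tree of new agents, which have been idle at rest at level 0.

Suppose first that this is the infinite $d$-regular tree, with the solution defined by the exponential series. Assign integer heights so that $o$ has height 0 and every node has one neighbor one level higher and $d-1$ neighbors one level lower. The positive function $\psi_i\triangleq(d-1)^{\mathrm{height}(i)/2}$ satisfies $\mathcal L\psi=\mu_d\psi$. By (10), the sums $\bar y\triangleq\sum_i\psi_iy_i$ and $\bar z\triangleq\sum_i\psi_iz_i$ converge absolutely and can be differentiated termwise. They satisfy

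$$\dot{\bar y}=-\mu_d\bar y+m(\bar z-\bar y),\qquad\dot{\bar z}=-g_d\mu_d\bar y.$$

Their ratio $r=\bar z/\bar y$ starts in $[0,\bar r)$ and obeys $\dot r=f^\circ(r)$. Thus $\bar z$ reaches zero in finite time with $\bar y>0$, and at that time $\dot{\bar z}<0$.

The function $\bar z$ solves a second-order linear equation with constant coefficients. If the characteristic roots are real, it has no further zero and stays negative. Otherwise, it oscillates. In both cases $\bar z(t_2)<0$ for some $t_2\ge\tau$, so $z_i(t_2)<0$ at some node $i$.

Finally, truncate the tree at distance $R$ from $o$ and put a loop on each leaf. This is a template with degrees at most $\Delta$. The terms of order less than $R$ in the exponential series are unchanged, so $z_i(t_2)<0$ persists for large $R$. $\square$

The next proposition compares the two thresholds with

$$\bar m\triangleq\min_{\theta\ge\Delta+1}\Bigl(\theta+\frac k\theta\Bigr)=\begin{cases}\Delta+1+\dfrac k{\Delta+1},&k\le(\Delta+1)^2,\\[2mm]2\sqrt k,&k\ge(\Delta+1)^2.\end{cases}$$

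**Proposition 4.1.** *For $\Delta\ge3$ we have $m^*\ge\bar m/4$ and, uniformly in $k>0$,*
$$\bigl(1-O(\Delta^{-1/3})\bigr)\bar m\le m^\circ\le m^*\le\bar m.$$
*In particular, every tuning $(k,m)$ has a degree bound within which divergent networks exist for every dwell time.*

**Proof.** The term $d=1$ in (1) gives $m^*\ge\bar m/4$, because $\theta/2-1\ge\theta/4$ for $\theta\ge4$. The bound $d(\theta/(d+1)-1)\le\theta$ gives $m^*\le\bar m$, and $\mu_d\le d$ gives $m^\circ\le m^*$. Finally, for $d=\lceil\Delta^{2/3}\rceil$ and $\theta\ge\Delta+1$,

$$\mu_d\Bigl(\frac\theta{d+1}-1\Bigr)\ge\theta\,\frac{\mu_d}{d+1}\Bigl(1-\frac{d+1}{\Delta+1}\Bigr)=\bigl(1-O(\Delta^{-1/3})\bigr)\theta.\qquad\square$$

### D. Formation Problem

For a target formation $\zeta$, apply (2) to $x-\zeta$ and $\hat x-\zeta$. The error system (3) is unchanged, so the results above hold with $\operatorname{osc}(x-\zeta)$ in place of $\operatorname{osc}x$.

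## V. The Modified Controllers

This section allows $q,\kappa\ge0$ and places no restriction on degrees or switching rates. Idle agents no longer keep their levels, so Lemma 4.3 does not apply. Instead, we exchange the prediction errors of two groups while leaving their estimates almost unchanged. The exchange follows the counterflow procedure for swapping the temperatures of two bodies described in [13].

**Theorem 5.1.** *Let $k,m>0$ and $q,\kappa\ge0$. There is a divergent network if, for some integer $d\ge2$ and some $\alpha\in(0,\frac12)$,*

$$(1-2\alpha)\Bigl[\frac{2\alpha d}{d+1}-(1-2\alpha)q\Bigr]>\kappa(m+2\alpha d).\tag{11}$$

*In particular, if $\kappa=0$, there is a divergent network for every $k$, $m$, and $q$.*

**Proof.** Take $N$ positive cells and $N$ negative cells of $\nu$ agents each, where $d$ divides $\nu$. Let $\sigma\in\{-1,1\}^n$ be the vector of signs, and form $\mathcal C_n$ with $\Delta=n+1$ and $\tau=0$. Call a $2\times2$ matrix *realized* if it is the restriction of an element of $\mathcal C_n$ that leaves the plane $\{(a\sigma,b\sigma):a,b\in\mathbb R\}$ invariant. For fixed $N$ and $\nu$, realized matrices are closed under products.

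The idle template realizes $\mathrm e^{tB_0}$. Disjoint copies of the complete bipartite graph $K_{d,d}$, each linking opposite signs, realize $\mathrm e^{tB_1}$, where

$$B_1\triangleq\begin{bmatrix}-m-2d&m\\-\frac km\bigl(q+\frac{2d}{d+1}\bigr)&-k\kappa\end{bmatrix}.$$

We claim that $S\triangleq\operatorname{diag}(-1,1)$ can be approximated arbitrarily well by realized matrices, for suitable $N$ and $\nu$.

A *contact* places a complete graph on the union of two cells for the time $\nu^{-1/2}$, with all other agents idle. States that are constant on cells remain so. The sum of the two cell states evolves under $B_0$. Their difference evolves under $\operatorname{diag}(-2\nu,0)$ plus a matrix independent of $\nu$. By variation of constants, as $\nu\to\infty$ a contact tends to the map that averages the two values of $y$ and changes nothing else.

Bring positive cell $i$ into contact with negative cell $j$ for all $(i,j)$, in lexicographic order. In the limit $\nu\to\infty$, starting from $y=\sigma$, the common value after contact $(i,j)$ satisfies

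$$a_{ij}=\tfrac12(a_{i,j-1}+a_{i-1,j}),\qquad a_{i0}=1,\quad a_{0j}=-1.$$

Positive cell $i$ therefore ends at $a_{iN}=-1+2P_i$, where $P_i$ is the probability that a fair coin shows $N$ heads before $i$ tails. For each $\epsilon>0$, the law of large numbers gives $P_i\to0$ as $N\to\infty$, uniformly over $i\le(1-\epsilon)N$. Hence the mean of $y$ over the positive cells tends to $-1$.

After the contacts, apply the average of all permutations that preserve $\sigma$. This element of $\mathcal C_n$ replaces each state by the mean over its sign class. For finite $\nu$, the sums of $y$ and of $z$ over all agents remain zero, because every component used is regular. The composite map thus preserves the plane. Its restriction tends to $S$ as $\nu\to\infty$ and then $N\to\infty$, which proves the claim.

Now consider

$$\bar B\triangleq\alpha B_1+(1-\alpha)SB_0S=\begin{bmatrix}-m-2\alpha d&-(1-2\alpha)m\\-\frac km\bigl[\frac{2\alpha d}{d+1}-(1-2\alpha)q\bigr]&-k\kappa\end{bmatrix}.$$

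Condition (11) says that $\det\bar B<0$, so $\bar B$ has a positive eigenvalue. For small $t>0$, the matrix

$$\mathrm e^{\alpha tB_1}S\,\mathrm e^{(1-\alpha)tB_0}S=\mathrm I+t\bar B+O(t^2)$$

then has spectral radius greater than one. Fix such a $t$, replace $S$ by a sufficiently close realized matrix, and apply Lemma 4.2. If $\kappa=0$, then (11) holds for $\alpha$ close to $\frac12$. $\square$

Sufficient leakage does prevent divergence. The next result shows what it costs, regardless of the learning rate.

**Theorem 5.2.** *Let $q=0$ and $k,m,\kappa>0$, and suppose that no divergent network exists. Then, on every fixed connected graph, for every constant $w$ and all initial conditions,*

$$\lim_{t\to\infty}\operatorname{osc}\bigl(w-\hat w(t)\bigr)\ge\tfrac19\operatorname{osc}w.\tag{12}$$

*The constant $\frac19$ cannot be replaced by any number greater than $\frac12$.*

**Proof.** Condition (11) must fail for $\alpha=\frac14$. Hence $8\kappa\ge2d/[(d+1)(m+d/2)]$ for all $d\ge2$, and so

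$$8\kappa\ge\frac{2d}{(d+1)(m+d)}\quad\text{for all }d\ge1.\tag{13}$$

Here the case $d=1$ follows from the preceding bound at $d=2$.

On a fixed graph, $F$ is Hurwitz. Indeed, an eigenvector $(y,z)$ whose eigenvalue satisfies $\operatorname{Re}\lambda\ge0$ would have $y\ne0$ and

$$\frac{y^*\mathcal Ly}{\lambda+m}+\sum_i|y_i|^2\Bigl(1+\frac{k}{(d_i+1)(\lambda+k\kappa)}\Bigr)^{-1}=0,$$

whereas the left side has positive real part. Thus $w-\hat w$ converges to some vector $v$. At equilibrium, $y=(\mathcal L+m\mathrm I)^{-1}v$ and $\kappa\hat w=\mathcal Qy$. Therefore

$$w=v+\kappa^{-1}Tv,\qquad T\triangleq(\mathrm I+\mathcal D)^{-1}(\mathrm I-P),\qquad P\triangleq m(\mathcal L+m\mathrm I)^{-1}.\tag{14}$$

The matrix $P$ is stochastic, with $P_{ii}\ge m/(m+d_i)$. The absolute sum of row $i$ of $T$ is $2(1-P_{ii})/(d_i+1)$, which is at most $8\kappa$ by (13). Since $T\mathbf 1=0$, it follows that $\operatorname{osc}(Tv)\le8\kappa\operatorname{osc}v$. Now (14) gives (12).

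For the last assertion, every solution of $\dot e=Fe$ on any network satisfies the Dini inequalities

$$D^+\|y\|_\infty\le-m\|y\|_\infty+m\|z\|_\infty,\qquad D^+\|z\|_\infty\le\frac{2k}m\|y\|_\infty-k\kappa\|z\|_\infty.$$

The comparison system is cooperative, and it is Hurwitz when $\kappa m>2$. In that case no divergent network exists. On $K_{d,d}$, with $w=\pm1$ on the two sides, (14) gives

$$\frac{\operatorname{osc}w}{\operatorname{osc}v}=1+\frac{2d}{\kappa(d+1)(2d+m)}.$$

This ratio tends to 2 when $m=d^2\to\infty$ and $\kappa m\downarrow2$. $\square$

## VI. Illustrative Examples

The simulations in [1] use $k=100$ and $m=5$ on a fixed cycle. We evaluate these gains under switching.

*Example 1: Degree Three.* For $\Delta=3$, the function minimized in (1) is
$$\frac{100}{\theta}+\max\Bigl\{\frac\theta2-1,\ \frac{2\theta}3-2,\ \frac{3\theta}4-3\Bigr\}.$$
It is convex, and its one-sided derivatives at $\theta=12$ have opposite signs. Hence $m^*(100,3)=43/3$. The gain $m=5$ admits a divergent network with degrees at most three, and $43/3$ is the smallest gain that excludes one. $\triangle$

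*Example 2: Arbitrarily Slow Switching.* Taking $d=\Delta=4$ in (9) gives $m^\circ(100,4)\ge2\sqrt{20\mu_4}-\mu_4>6$. The gain $m=5$ therefore admits divergent networks with degrees at most four and any prescribed dwell time. $\triangle$

*Example 3: The Modified Controllers.* The choice $q=0.025$, $\kappa=0$ admits a divergent network by Theorem 5.1. For $q=0$ and $m=5$, condition (11) with $d=2$ and $\alpha=\frac14$ reads $\kappa<1/36$. This includes the value $\kappa=0.0025$ used in [1]. $\triangle$

## VII. Conclusions

For a common learning rate and each degree bound $\Delta\ge3$, we found the exact set of gains for which the basic controller of [1] achieves consensus on all switching connected undirected graphs. A dwell time independent of the network size changes the threshold by a vanishing fraction as $\Delta$ grows. With unrestricted degrees and switching, the constant-point modification has no safe tuning. In the same setting, a safe tuning of the leakage modification reduces the steady-state spread of a constant disturbance by a factor of at most nine.

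We have not bounded the number of agents in the counterexamples. The exact threshold under slow switching, which lies between $m^\circ$ and $m^*$, and the best constant in (12) remain undetermined.
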